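# Recovering the input nonlinearity of sensitive systems at a nearly noise-free rate with adaptive inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A memoryless nonlinearity drives a nonlinear dynamic subsystem whose output is observed in white noise. The input is chosen adaptively. The order and all characteristics are unknown. We assume smoothness, global stability of the rest state, and rank and irreducibility conditions. Call the system sensitive if excursions from rest can amplify small perturbations without bound. For such systems, $n$ observations determine the input characteristic, up to scale, with error $\exp(-c(n/\log n)^{1/3})$ at a given point. If it has $s\ge2$ bounded derivatives, the uniform error is $O((\log^4 n/n)^s)$, which is within a logarithmic factor of the best rate possible without any noise. For invertible, locally controllable dynamics and Gaussian noise we obtain a dichotomy: the locally minimax sample size for accuracy $\varepsilon$ at a point is polylogarithmic in $1/\varepsilon$ if the system is sensitive, and at least of order $\varepsilon^{-2/3}$ if it is not. The state equation is noise-free; given a rough model, state disturbances up to a fixed fraction of $\varepsilon$ are also allowed.**

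***Index Terms*—System identification, nonparametric identification, input design, sample complexity.**

## I. Introduction

Greblicki [1] showed that the kernel estimate developed for Hammerstein systems, [2], [3], recovers the input characteristic also when the dynamic subsystem is nonlinear. For a random input and a twice differentiable characteristic, its error is $O(n^{-2/5})$, as in static regression. The static rate is the usual goal in nonparametric identification. In static regression over smoothness classes, even an adaptive choice of inputs does not improve its exponent, [4].

Our starting point is a feature of the stability conditions in [1]. They return the state to zero once the input is switched off, but they do not make two driven trajectories approach each other. Such a system can be reset with exponential precision and may still amplify small differences exponentially. We show that it can then measure its own characteristics far more precisely than its sensor does.

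For smooth sensitive systems satisfying the restrictions of Section II, an adaptive input finds a normalized value of the characteristic to accuracy $\varepsilon$ from $O(\log^3(1/\varepsilon)\log\log(1/\varepsilon))$ observations. With two derivatives, the whole characteristic is recovered at the rate $n^{-2}$, up to logarithms. For Hammerstein systems in Gaussian noise, no input improves on $n^{-2/5}$. The noise may have any finite variance, the state is hidden, and the sensor may be nonlinear and unknown. For systems given by a difference equation, the internal nonlinearity is recovered as well.

Guarantees for active identification of nonlinear systems, [5], [6], concern finitely many parameters, measured states, and process noise, and are polynomial in $1/\varepsilon$. So are the passive nonparametric ones in [7]. In [8], a known saturation is used to design the excitation. That chaos can speed up the estimation of a few parameters was observed in [9] and [10], and its role in uniqueness is studied in [11].

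The closest precedents come from coding. Feedback and repeated amplification of the current error underlie the scheme of [12]. Beta-encoders achieve exponential precision even if the gain of their linear amplifier is unknown, [13], [14]. There, one number has to be calibrated. Here the amplifier, the actuator, and the sensor are unknown functions of finite smoothness, and even describing them to accuracy $\varepsilon$ takes a power of $1/\varepsilon$ bits. The algorithm must therefore reach that accuracy without learning them.

Several ingredients are borrowed. Small corrections along unstable cycles appear in [15], and corrections between repeated runs in [16]. Constructing a scale from coincidences alone is the idea of additive conjoint measurement, [17]. Our last stage is the usual cyclic analog-to-digital conversion.

## II. Identification problem and algorithm

The system $\Sigma=(f,b,m,h)$ is described by

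$$
\left.\begin{aligned}X_{n+1}&=f(X_n)+b\,m(U_n)+\Delta_n\\ Y_n&=h(X_n)+Z_n\end{aligned}\right\}\tag{1}
$$

with $X_n\in R^k$ and $U_n\in[-1,1]$. The $Z_n$ are independent and identically distributed, with zero mean and finite variance. Except in Theorem 1, $X_0=0$ and $\Delta_n=0$. The model of [1] has $f(x)=A(x)x$ and $h(x)=c^Tx$.

An *experiment* of length $n$ chooses each $U_i$, $i<n$, from $Y_0,\dots,Y_i$, and then returns an estimate. Since a factor can be moved between $b$ and $m$, we estimate
$$\mu(u)=m(u)/m(1).$$

We assume that

$$
\begin{gathered}f,m,h\text{ vanish at zero and have locally Lipschitz first derivatives,}\\ m'(0)\ne0,\qquad m(1)\neq0,\end{gathered}\tag{2}
$$

and that, for some norm and some $\gamma<1$,

$$\|f(x)\|\le\gamma\|x\|\quad\text{for all }x.\tag{3}$$

Either stability condition of [1] implies (3); for the entrywise one, take a weighted maximum norm. With $A_0=Df(0)$, we also assume that

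$$
\begin{gathered}A_0\text{ is nonsingular},\quad (A_0,b)\text{ is controllable},\quad (Dh(0),A_0)\text{ is observable},\\ \det Df\ne0\text{ on a dense set.}\end{gathered}\tag{4}
$$

For analytic $f$, the last requirement follows from the first. No parity is needed, and $Dh(0)b$ may vanish.

A *word* $\mathbf u$ is a finite sequence of inputs. Juxtaposition and powers denote concatenation, and words of length $k$ are identified with vectors. By $\phi_{\mathbf u}(x)$ we denote the state to which $\mathbf u$ takes $x$ in the absence of disturbances. A *loop* is a word with $\phi_{\mathbf u}(0)=0$, and its *Jacobian* is $D\phi_{\mathbf u}(0)$. The Jacobians of all loops form a semigroup $\mathcal S$ containing $I$ and $A_0$. We assume that

$$\mathcal S\text{ has no invariant subspace other than }\{0\}\text{ and }R^k.\tag{5}$$

This is automatic for $k=1$, and can always be achieved by an arbitrarily small change of $f$, see Lemma 3 in Appendix. The essential restriction is the last one. The system is called *sensitive* if

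$$\mathcal S\text{ is unbounded.}\tag{6}$$

To state uniform results, fix a norm $\|\cdot\|$ and integers $B,B'\ge2$, and put $\Omega=\{\|x\|\le2B^2\}$. Let $\mathcal K$ consist of the systems, with $f$ and $h$ considered on $\Omega$ only, such that:

- $f,m,h$ vanish at zero, $\|f(x)\|\le(1-1/B)\|x\|$, and $\|b\,m(u)\|\le B$;
- $b,f,m,h$, the first derivatives, and their Lipschitz constants are bounded by $B'$.

The state cannot leave $\Omega$ while $\|\Delta_n\|\le B$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact in the $C^1$ distance. Its closed ball with center $\Sigma^\circ$ and radius $\eta$ is denoted by $\mathcal B(\Sigma^\circ,\eta)$. Any norm can be approximated by one whose unit ball is a rational polytope. Hence countably many classes $\mathcal K$ cover all systems satisfying (2) and (3).

Euclidean vector and operator norms are denoted by $|\cdot|$. We write
$$H(x)=[h(x),h(f(x)),\dots,h(f^{k-1}(x))]^T.$$

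The algorithm uses a rough model $\Sigma^\circ$ satisfying (2)–(6). Theorem 2 removes the need to know it. From the model we compute the nonsingular matrices
$$R=m'(0)[A_0^{k-1}b,\dots,b],\qquad P=DH(0).$$
By Lemma 1, the model has loops $\mathbf s_0,\dots,\mathbf s_N$ such that the Jacobians $S_i$ of the loops $\mathbf s_i0^k$ have two properties. The spectral radius of $S_0$ exceeds one, and, for some $\kappa>0$,

$$\max_i|GS_ix|\ge\kappa|G|\,|x|\quad\text{for all }G\in R^{k\times k},\ x\in R^k.\tag{7}$$

We fix a small $r>0$, put $\eta=r^3$, and select a working precision $\zeta\le\eta^2$.

*Stage 1 (reading).* A *run* of a word $\mathbf u$ consists of a long zero input, then $\mathbf u$, and then $k$ zeros during which $k$ outputs are recorded. We repeat the run, average the records in blocks, and take coordinatewise medians of the block means, as in [18]. The result multiplied by $P^{-1}$ is the *reading* $[\mathbf u]$. Its accuracy will be only of order $r^2$.

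*Stage 2 (magnification).* We pass through the scales $\rho=r^2,r^2/2,\dots$ that are not smaller than $\zeta$. At each scale we have words $\mathbf a_i=\mathbf s_i\mathbf z_i$, starting with $\mathbf z_i=0\in R^k$.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the columns of $\rho R^{-1}$. For $j=0,1,\dots$, form the matrix $G_j$ with columns $[\mathbf e_l\mathbf a_0^j]-[\mathbf a_0^j]$. Stop at the first $j$ with $|G_j|\ge r$. To *measure* a word $\mathbf p$ at scale $\rho$ is to compute the least squares solution $\hat x$ of

$$G_jS_i\hat x=\rho\big([\mathbf p\mathbf a_i\mathbf a_0^j]-[\mathbf a_i\mathbf a_0^j]\big),\qquad i=0,\dots,N.\tag{8}$$

We measure each $\mathbf a_i$, obtaining $\hat x_i$, and use $\mathbf z_i-R^{-1}\hat x_i$ in place of $\mathbf z_i$ at the next scale. The settings of all scales are stored.

*Stage 3 (subtraction).* Given inputs $u,u'$ with $|m(u')-m(u)|\le\eta$, consider the four words

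$$\mathbf v\,u\,0^\nu\mathbf z,\qquad \mathbf v'u'0^\nu\mathbf z,\qquad \mathbf v\,0\,0^\nu\mathbf z',\qquad \mathbf v't\,0^\nu\mathbf z'.\tag{9}$$

The integer $\nu$ and $\mathbf v\in R^k$ are taken from the model. Using measurements, we adjust $\mathbf z,\mathbf v',\mathbf z'\in R^k$ and $t$ until all four words are nearly loops. The iteration is specified in Lemmas 6 and 7. The resulting $t$, denoted by $u'\ominus u$, satisfies $m(t)\approx m(u')-m(u)$.

*Stage 4 (conversion).* Put $\tau_1=\eta/(8B')$, $\tau_{-1}=0\ominus\tau_1$, and $w=m(\tau_1)$. For a small input $t_0$, iterate

$$d_j=\operatorname{sign}t_j,\qquad t_{j+1}=(t_j\ominus\tau_{d_j})\ominus(0\ominus t_j),\tag{10}$$

with $\operatorname{sign}0=1$. Estimate $m(t_0)/w$ by $\sum_{j<q}d_j2^{-j-1}$. Adding these estimates over
$$t_0=(iu/p)\ominus((i-1)u/p),\qquad i=1,\dots,p,$$
gives an estimate of $m(u)/w$. Dividing it by the corresponding estimate for $u=1$ gives $\hat\mu(u)$. The integers $p$ and $q$ are selected below.

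## III. Convergence of the algorithm

In this section and in Appendix, $C$ denotes constants depending only on $\mathcal K$ and $\Sigma^\circ$. They do not depend on $r$, which is taken small in terms of them. We write $L=\log(1/\zeta)$. Constants hidden in $O(\cdot)$ may depend on $r$.

*Theorem 1:* Let $\Sigma^\circ\in\mathcal K$ satisfy (2)–(6). There are $\eta>0$ and $K<\infty$ with the following property. For any $u\in[-1,1]$, $\varepsilon,\delta\in(0,1/3]$, and $\sigma\ge1$, there is an experiment of length at most

$$K\sigma^2\log^3\frac1\varepsilon\;\log\frac{\log(1/\varepsilon)}{\delta}\tag{11}$$

such that
$$\Pr\{|\hat\mu(u)-\mu(u)|>\varepsilon\}\le\delta.$$
This holds for every system in $\mathcal B(\Sigma^\circ,\eta)$, every initial state in $\Omega$, every noise with variance at most $\sigma^2$, and all disturbances with $|\Delta_n|\le\varepsilon/K$.

*Proof:* Let $|\Delta_n|\le r\zeta$. By (3), a zero input of length $CL$ takes any state in $\Omega$ to one of norm at most $Cr\zeta$. Every run begins in this way.

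We show below that $O(L^2)$ readings of words of length $O(L)$ suffice. We impose these limits in advance and clip all inputs to $[-1,1]$. We also pad the runs with leading zeros to a common length, so that the recording times are deterministic.

Let a block consist of $\lceil4\sigma^2/r^4\rceil$ runs. By Chebyshev's inequality, a block mean of the noise exceeds $r^2$ in modulus with probability at most $1/4$. Use an odd number of blocks per reading, of order $\log(L/\delta)$. By Hoeffding's inequality, the following event $\mathcal E$ then has probability at least $1-\delta$: in every coordinate of every reading, more than half of the block means of the noise are at most $r^2$ in modulus. The rest of the argument is deterministic and takes place on $\mathcal E$.

By Lemma 5, Stage 2 uses $O(L^2)$ readings. By Lemma 7, a subtraction with $|m(u')-m(u)|\le\eta$ uses $O(L)$ readings and gives

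$$|u'\ominus u|\le r,\qquad |m(u'\ominus u)-m(u')+m(u)|\le\omega,\tag{12}$$

where $\omega=B'\zeta$.

Changing the signs of $b$ and $m$ if necessary, we may assume $m'\ge1/C$ on $[-r,r]$. Then $m(t)$ has the sign of $t$ there, and $w_0\le w\le\eta/8$ with a known $w_0=\eta/C$. Let $q$ be the largest integer with $2^{q+2}\omega\le w_0$. Thus $0\le q=O(L)$.

Let $|t_0|\le r$ and $|m(t_0)|\le w$. We claim that

$$|m(t_j)|\le w+4(2^j-1)\omega\le2w,\qquad j\le q.\tag{13}$$

Suppose this holds for some $j<q$. Each of the three differences in (10) is then at most $4w\le\eta$, so (12) applies. Including the error in $\tau_{-1}$, we get
$$|m(t_{j+1})-2m(t_j)+d_jw|\le4\omega.$$
Since $|2m(t_j)-d_jw|=\big|2|m(t_j)|-w\big|$, inequality (13) follows for $j+1$. Summing the recursion with weights $2^{-j-1}$ yields
$$\Big|m(t_0)-w\sum_{j<q}d_j2^{-j-1}\Big|\le4\omega+2^{1-q}w\le C\omega.$$

Take $p=\lceil2B'/w_0\rceil$. Every $t_0$ used in Stage 4 then satisfies $|m(t_0)|\le w_0/2+\omega\le w$. Consequently, $m(u)/w$ and $m(1)/w$ are obtained with error $O(\zeta)$. Since $|m(1)|\ge1/C$, so is their ratio.

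Stage 4 makes $O(L)$ subtractions and hence $O(L^2)$ readings. The total length is $O(\sigma^2L^3\log(L/\delta))$. Taking $\zeta$ to be a sufficiently small fixed multiple of $\varepsilon$ completes the proof. ■

The radius $\eta$ does not depend on $\varepsilon$. This lets us find the model from the data. We use identification by enumeration, [19].

*Theorem 2:* (a) There are experiments depending only on their length $n$ and on $u$ such that, for every system satisfying (2)–(6),
$$\Pr\Big\{|\hat\mu_n(u)-\mu(u)|>\exp\big(-c(n/\log n)^{1/3}\big)\Big\}\to0\quad\text{as }n\to\infty,$$
where $c>0$ depends on the system and the noise variance.

(b) For every integer $s\ge2$, there are experiments depending only on $n$ and $s$ such that, for every system satisfying (2)–(6) in which $m$ has $s$ bounded derivatives,
$$\sup_{|u|\le1}|\hat\mu_n(u)-\mu(u)|=O\big((\log^4n/n)^s\big)\quad\text{in probability.}$$

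*Proof:* In each of the countably many classes $\mathcal K$, the systems satisfying (2)–(6) are covered by the open balls given by Theorem 1. By separability, countably many of these suffice. List the corresponding closed balls, from all classes, as $\mathcal B_1,\mathcal B_2,\dots$. They are compact. We take the radii so small that $m'(0)m(1)\ne0$ and the first line of (4) hold throughout each ball.

Call $h(\phi_{\mathbf u}(0))$ the *response* to $\mathbf u$. List all words with rational entries, allowing repetitions, so that the $i$th has length at most $i$. Put $T=\lfloor n^{1/8}\rfloor$.

The experiment begins with $T$ zeros. Let $\hat\sigma^2$ be one plus the mean square of these outputs. It converges in probability to $1+\operatorname{var}[Z_0]$.

Next, each of the first $T$ words is applied $T^4$ times, each time after $T^2$ zeros, and its response is estimated by averaging. This takes $O(T^7)=o(n)$ steps. The bias is at most $e^{O(T)}\gamma^{T^2}$. By Chebyshev's inequality, all $T$ estimates are within $1/T$ of the true responses with probability tending to one.

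Select the first ball containing a system whose first $T$ responses are within $1/T$ of the estimates. If there is none, return an arbitrary estimate.

Let $\mathcal B_{j^*}$ be the first ball containing a system $\Sigma^*$ whose responses to all rational words equal the true ones. It exists because the true system lies in some ball. For $j<j^*$, consider the systems in $\mathcal B_j$ whose first $T$ responses are within $2/T$ of the true ones. These sets are compact, decrease in $T$, and have empty intersection. They are therefore empty for large $T$. Hence $\mathcal B_{j^*}$ is selected with probability tending to one.

By continuity, $\Sigma^*$ and the true system have the same response to every word. Every experiment thus has the same law under both. By Lemma 8, they also have the same $\mu$. We may therefore apply Theorem 1 to $\Sigma^*$ during the last $n/2$ steps, with variance bound $\hat\sigma^2$.

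For (a), take $\delta=1/n$ and the smallest $\varepsilon$ permitted by (11). For (b), take $\varepsilon=n^{-s}$ and $\delta=n^{-2}$. One value then costs $O(\log^4n)$ steps, so we can estimate $\mu$ on a uniform grid with spacing of order $\log^4n/n$. Piecewise polynomial interpolation of degree $s-1$ gives the assertion. ■

When $\Sigma^\circ$ is given, the selection step is unnecessary. Both rates then hold uniformly over $\mathcal B(\Sigma^\circ,\eta)$, in case (b) under a common bound on $m^{(s)}$.

We now recover the dynamic part of systems of the form

$$V_{n+1}=F(X_n)+m(U_n),\qquad X_n=[V_n,\dots,V_{n-k+1}]^T,\qquad Y_n=V_n+Z_n,\tag{14}$$

which is the form of Examples 1–3 in [1]. The normalized internal characteristic is
$$\tilde F(x)=F(m(1)x)/m(1).$$

*Theorem 3:* Let an integer $s\ge2$ and a cube $Q\subset R^k$ be given. There are experiments depending only on $n$, $s$, and $Q$ such that
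$$\sup_{x\in Q}|\hat F_n(x)-\tilde F(x)|=O\big((\log^4n/n)^{s/k}\big)\quad\text{in probability}$$
for every system (14) satisfying (2)–(6) in which $F$ has $s$ continuous derivatives and every point of $m(1)Q$ is reachable from zero in $k$ steps.

*Proof:* We first work with systems (14) near a model of the same form, on the event $\mathcal E$. Let $\mathbf u,\mathbf u'$ be words of length $k$ with $|\mathbf u-\mathbf u'|\le\eta$. Put $x=\phi_{\mathbf u}(0)$ and $x'=\phi_{\mathbf u'}(0)$.

Take $\mathcal V$, $\nu$, and $\mathbf z(\cdot)$ from Lemma 2 for the model. The map $\mathbf v\mapsto\phi_{\mathbf u\mathbf v}(0)$ has Jacobian determinant $\pm\prod_im'(v_i)$, which is nonzero on $\mathcal V$. By Lemma 2(d) and compactness, we can select $\mathbf v\in\mathcal V$ so that, in the model,
$$|\det Df^\nu(\phi_{\mathbf u\mathbf v}(0))|\ge1/C.$$

Apply Lemma 6 to the words $\mathbf u\mathbf v0^\nu\mathbf z$ and $\mathbf u'\mathbf v'0^\nu\mathbf z$, with unknowns $(\mathbf z,\mathbf v')$. Start from $\mathbf v'=\mathbf v$ and from the $\mathbf z$ that closes the first word in the model. The model Jacobian at $\mathbf u'=\mathbf u$ is block triangular and has a bounded inverse.

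By the inverse function theorem, there is a solution within $C\eta$ of the starting point for which $\phi_{\mathbf u'\mathbf v'}(0)=\phi_{\mathbf u\mathbf v}(0)$. The last coordinate of this equality reads
$$F(x')-F(x)=m(v_1)-m(v_1').$$
Lemma 6 finds $v_1'$ to within $\zeta$. Stage 4 then gives $(F(x')-F(x))/m(1)$ with error $O(\zeta)$.

A bounded number of such steps joins the zero word to any $\mathbf u$, and $F(0)=0$. We thus obtain $F(x)/m(1)$. Doing the same for the prefixes of $\mathbf u$, padded with leading zeros, and using (14), we obtain $x/m(1)$. Hence one point of the graph of $\tilde F$ is found to accuracy $\varepsilon$ at a cost of order (11).

Take $\varepsilon=n^{-s}$ and $\delta=n^{-2}$. Let $\mathbf u$ range over a grid in $[-1,1]^k$ with spacing $\theta$ of order $(\log^4n/n)^{1/k}$. Every point of $Q$ is then within $C\theta$ of an estimated argument.

Divide $Q$ into cubes whose side is about a large constant times $\theta$. In each, take a regular grid of $s^k$ nodes and move every node to the nearest estimated argument. For a large enough constant, interpolation at the moved nodes by polynomials of degree less than $s$ in each variable remains uniformly stable. Its error is $O(\theta^s+\varepsilon)$.

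Finally, select the model as in Theorem 2, listing only systems (14) of order $k$. For these systems, equal responses imply the same $m$ and the same pairs $(x,F(x))$ for every word. ■

## IV. Lower bounds

In this section the noise is Gaussian with variance $\sigma^2>0$, and $0<|u|<1$.

We say that $a_n$ is a *lower rate for $\mu(u)$* at $\Sigma^\circ$ if, for every $\eta>0$, there is $c>0$ with the following property. Every experiment of length $n$ errs by at least $ca_n$, with probability at least $1/4$, for some system in $\mathcal B(\Sigma^\circ,\eta)$.

A *lower rate for $\mu$* is defined in the same way for the uniform norm. In that case $m^\circ$ has $s\ge2$ bounded derivatives, and we admit only systems with $\sup|m^{(s)}|\le\sup|(m^\circ)^{(s)}|+1$.

A system is called *regular* if $Df$ is nonsingular everywhere and
$$[\,b,\ Df(x_1)b,\ \dots,\ Df(x_1)\cdots Df(x_{k-1})b\,]$$
is nonsingular for all $x_1,\dots,x_{k-1}$. For systems (14), the second requirement always holds.

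*Theorem 4:* Let $\Sigma^\circ\in\mathcal K$ satisfy (2)–(4).

(a) For some $C$, $e^{-Cn}$ is a lower rate for $\mu(u)$. Moreover, $n^{-s}$ is a lower rate for $\mu$, even in the absence of noise.

(b) If $\Sigma^\circ$ is regular and not sensitive, then $n^{-3/2}$ is a lower rate for $\mu(u)$.

(c) Suppose that $|D\phi_{\mathbf u}(x)|\le C\beta^l$, with $\beta<1$, for all reachable $x$ and all words of length $l$, as in Hammerstein systems. Then $n^{-1/2}$ is a lower rate for $\mu(u)$, and $n^{-s/(2s+1)}$ is a lower rate for $\mu$.

*Proof:* We change only the input characteristic. Put
$$m_t=(1-\alpha)m^\circ+t\chi,\qquad0\le t\le1,$$
where $\alpha>0$ is small, $\chi(0)=\chi(1)=0$, and $\chi$ is smooth and sufficiently small in $C^2$. All these systems lie in the ball.

The range $W$ of $m^\circ$ contains zero in its interior. Hence all $m_t$ take values in a compact interval $W'$ interior to $W$, with $0\in W'$.

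Let $X_i^t$ be the state produced with $m_t$ by a given input sequence. By the chain rule, for any experiment, the Kullback–Leibler divergence between the laws under $m_0$ and $m_t$ is

$$\frac1{2\sigma^2}\sum_{i\le n}E_0\big(h(X_i^t)-h(X_i^0)\big)^2.\tag{15}$$

If it is at most $1/2$, Pinsker's inequality shows that every test between the two laws has an error probability of at least $1/4$, see [20]. Moreover,

$$\frac{\partial X_i^t}{\partial t}=\sum_{j<i}Df(X^t_{i-1})\cdots Df(X^t_{j+1})\,b\,\chi(U_j).\tag{16}$$

For the pointwise assertions, we fix $\chi$ with $\chi(u)\ne0$. Then $\mu(u)$ is a nonconstant affine function of $t$.

For the uniform assertions, we use $M$ bumps with disjoint supports in $(0,1)$, width $1/M$, and height $c_0M^{-s}$, where $c_0$ is small. Under $m_0$, one of the supports is visited by the input at most $n/M$ times on average. We take that bump as $\chi$.

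(a) As $h$ is bounded, the divergence between any two of the laws is at most $Cn$. Fano's inequality, applied to $\lceil e^{C'n}\rceil$ equally spaced values of $t$ with $C'$ large, gives the first assertion.

For the second, take $M=4n$. The laws under $m_0$ and $m_1$ coincide on the event that the support of $\chi$ is never visited. This event has probability at least $3/4$, whatever the noise. The two normalized characteristics differ by order $n^{-s}$.

(b) We claim that the matrix products in (16) are bounded. Regard the values of $m$ as the input of the dynamic part.

By Lemma 2, any trajectory of $\Sigma^\circ$ from zero can be completed to a loop in $\nu+k$ steps. Since $\mathcal S$ is bounded and $(Df)^{-1}$ is bounded on $\Omega$, the Jacobians along all trajectories from zero with inputs in $W$ are bounded.

Let $\mathcal R$ be the set of states reachable from zero with inputs in $W'$. Take $x\in\mathcal R$ and a sequence of at least $k$ such inputs leading to it. By regularity and the inverse function theorem, varying the last $k$ inputs within $W$ covers a ball around $x$ whose radius does not depend on $x$. Finitely many of these balls cover the bounded set $\mathcal R$.

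Thus every $x\in\mathcal R$ is reached in bounded time with inputs in $W$, along a trajectory whose Jacobian has a bounded inverse. Prefixing this trajectory to any trajectory starting at $x$ proves the claim.

Now (16) gives $|X_i^t-X_i^0|=O(it)$. Therefore (15) is $O(n^3t^2)$, and we take $t$ to be a small multiple of $n^{-3/2}$.

(c) Since $W'\subset W$, the perturbed trajectories are also trajectories of $\Sigma^\circ$. By (16) and Young's convolution inequality, (15) is at most a constant times $t^2\sum_{j<n}E_0\chi^2(U_j)$.

For fixed $\chi$, take $t$ to be a small multiple of $n^{-1/2}$. For the bump, take $t=1$ and $M=\lceil n^{1/(2s+1)}\rceil$. The bound is then $O(c_0^2nM^{-2s-1})$, which is at most $1/2$ for small $c_0$. ■

Let $n_\eta(\varepsilon)$ be the least length of an experiment that estimates $\mu(u)$ to within $\varepsilon$, with probability at least $4/5$, throughout $\mathcal B(\Sigma^\circ,\eta)$. Theorems 1 and 4 give the following dichotomy.

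*Corollary 1:* Let $\Sigma^\circ$ be regular and satisfy (2)–(5). If it is sensitive, then, for all sufficiently small $\eta$,
$$c\log\frac1\varepsilon\le n_\eta(\varepsilon)\le K\log^3\frac1\varepsilon\,\log\log\frac1\varepsilon\quad\text{as }\varepsilon\to0.$$
If it is not sensitive, then, for every $\eta>0$,
$$n_\eta(\varepsilon)\ge c\,\varepsilon^{-2/3}\quad\text{as }\varepsilon\to0.$$
The positive constants do not depend on $\varepsilon$.

## V. Examples

In the examples, $m$ satisfies (2).

*Example 1:* Let the first order system
$$X_{n+1}=f(X_n)+m(U_n)$$
satisfy (2)–(4). Suppose that $|f'(a)|>1$ at some point $a$, and that the range of $m$ contains $a$, $a-f(a)$, and $-f(a)$. The state can then be moved to $a$, kept there, and returned to zero. These loops have Jacobians $f'(0)f'(a)^j$, so the system is sensitive. The function $f$ may be increasing, so chaos is not required.

In contrast, if $0<|f'|\le1$ everywhere, Theorem 4(b) applies.

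*Example 2:* Consider the following variant of the system simulated in [1]:
$$V_{n+1}=0.8V_n\cos(2V_n)-0.18V_{n-1}+m(U_n).$$
Let the range of $m$ contain $[0,1]$. Since $0.8+0.18<1$, the entrywise stability condition of [1] holds, and so does (3). Restriction (4) is immediate. The system is regular, because $\det Df=0.18$.

The matrix $A_0$ has characteristic polynomial $z^2-0.8z+0.18$, whose roots are not real. This gives (5).

The trajectory $V_1=\dots=V_j=\pi/4$, $V_{j+1}=V_{j+2}=0$ requires only values of $m$ in $[0,1]$. It is a loop with Jacobian $A_0A_1^jA_0$, where
$$A_1=\begin{bmatrix}-0.4\pi&-0.18\\1&0\end{bmatrix}.$$
The polynomial $z^2+0.4\pi z+0.18$ is negative at $z=-1$. Thus $A_1$ has an eigenvalue below $-1$, and (6) holds. If $m$ has two bounded derivatives, Theorem 2 recovers $\mu$ uniformly with error $O(n^{-2}\log^8n)$.

*Example 3:* In Example 2, let the output be $Y_n=g(V_{n-1})+Z_n$, where $g$ is smooth and unknown, $g(0)=0$, and $g'(0)\ne0$. The sensor may saturate or fail to be monotone. For an independent input sequence, the regression of $Y_{n+1}$ on $U_n$ used in [1] is now constant. Restrictions (2)–(6) still hold, and Theorems 1 and 2 apply.

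## VI. Final Remarks

Under restrictions (2)–(6), and with an adaptive input, output noise costs at most a logarithmic factor in recovering the shape of the input characteristic. Two limitations cannot be removed.

First, the normalization is necessary. Replacing $h$ by $(1+t)h$ leaves the states unchanged and, for Gaussian noise, gives a divergence $O(nt^2)$. A nonzero value of $c^Tb\,m(u)$, the quantity estimated in [1], therefore cannot be recovered faster than $n^{-1/2}$ in the minimax sense.

Second, the disturbance bound in Theorem 1 has the right order. Adding $\varepsilon\chi$ to $m$ has exactly the same effect as the disturbance $\Delta_n=\varepsilon b\chi(U_n)$.

The results concern attainable rates. The constants may be large, and the model selection in Theorems 2 and 3 is an exhaustive search. The exact power of the logarithm in Corollary 1 remains open, as does the case of systems violating (5).

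## Appendix

### A. Loops

The first proof uses Burnside's trace argument and Wedderburn's theorem that a matrix algebra containing $I$ and having no nontrivial invariant subspace is simple, see [21].

*Lemma 1:* Under (2)–(6), there are loops $\mathbf s_0,\dots,\mathbf s_N$ such that the Jacobians $S_i$ of $\mathbf s_i0^k$ satisfy (7), and $S_0$ has spectral radius greater than one.

*Proof:* Let $\mathcal A$ be the linear span of $\mathcal S$. It is an algebra, and $A_0^k\mathcal A=\mathcal A$ because $A_0\in\mathcal A$ is nonsingular. We can therefore select $S_1,\dots,S_N\in A_0^k\mathcal S$ spanning $\mathcal A$.

For $x\ne0$, (5) gives $\mathcal Ax=R^k$. Thus the left side of (7) is positive whenever $G\ne0$ and $x\ne0$. Homogeneity and compactness give (7).

The set
$$\{S\in\mathcal A:\operatorname{tr}(S'S)=0\text{ for all }S'\in\mathcal A\}$$
is a two-sided ideal not containing $I$, and is therefore zero. Consequently, $\max_i|\operatorname{tr}(S_iS)|$ is a norm on $\mathcal A$. By (6), $|\operatorname{tr}(S_iS)|>k$ for some $i$ and some $S\in\mathcal S$. Take $S_0=S_iS\in A_0^k\mathcal S$. ■

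*Lemma 2:* Under (2)–(4), there are a ball $\mathcal N=\{\|x\|\le c\}$, a closed ball $\mathcal V\subset[-1/2,1/2]^k$ around zero, and an integer $\nu$ such that:

(a) $Df$ and $DH$ are nonsingular on $\mathcal N$, $f(\mathcal N)\subset\mathcal N$, and $f^\nu(\Omega)\subset\mathcal N$.

(b) There is a continuous map $\mathbf z:\mathcal N\to[-1/2,1/2]^k$ with $\mathbf z(0)=0$ and $\phi_{\mathbf z(x)}(x)=0$. At these points, the derivatives of $\phi_{\mathbf z}(x)$ in $x$ and in $\mathbf z$ are nonsingular.

(c) The map $\psi(\mathbf v)=\phi_{\mathbf v0}(0)$ takes $\mathcal V$ into $\mathcal N$ and has a nonsingular derivative there.

(d) The set $\{x:\det Df^\nu(x)\ne0\}$ is open and dense.

*Proof:* At zero, the derivatives in (b) are $A_0^k$ and $R$, and $D\psi(0)=A_0R$. Thus (a)–(c) follow from (3), (4), continuity, and the implicit function theorem.

The set $\mathcal O=\{\det Df\ne0\}$ is open and dense, and $f$ is an open map on it. Hence preimages under $f$ of open dense sets are open and dense. The set in (d) equals $\bigcap_{i<\nu}f^{-i}(\mathcal O)$. ■

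*Lemma 3:* Under (2)–(4), an arbitrarily small smooth change of $f$ yields (5) and preserves (2)–(4). If a system in $\mathcal K$ satisfies (2)–(6), then all sufficiently close systems satisfy (5) and (6).

*Proof:* Take a small $t\ne0$ and put $x_1=b\,m(t)$. The loop $t\,\mathbf z(x_1)$ stays in the interior of $\mathcal N$. Deleting a part of it if necessary, we may assume that it visits $x_1$ exactly once.

Add $\chi(x)E(x-x_1)$ to $f$, where $E$ is a small matrix and $\chi$ is a smooth function equal to one near $x_1$. Choose its support inside $\mathcal N$, away from zero and the other states of the loop. Restrictions (2)–(4), the matrix $A_0$, and the loop are preserved. The Jacobian of the loop becomes $P_1(Df(x_1)+E)P_2$ with nonsingular $P_1,P_2$.

By controllability, $A_0$ is cyclic and so has finitely many invariant subspaces. Each nontrivial one is preserved by the new Jacobian only for $E$ in a proper affine subspace. Taking $E$ outside these subspaces gives (5).

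For the second assertion, the inverse function theorem gives each nearby system loops $\mathbf s_i\mathbf z_i$ with Jacobians close to $S_i$. The spectral radius of the zeroth still exceeds one, which gives (6). Inequality (7) persists with $\kappa/2$. It excludes a nontrivial invariant subspace, as is seen by taking $x\ne0$ in that subspace and $G\ne0$ vanishing on it. ■

### B. Magnification

The next lemma is a quantitative form of the classical argument that linear instability implies nonlinear instability, see [22]. The constants in its conclusion depend on those in its hypotheses.

*Lemma 4:* Let $|M-S_0|\le Cr$. Then $|M^i|\ge\lambda_-^i$ for all $i$, with a fixed $\lambda_->1$. Suppose also that $\rho|M^j|\le Cr$ and
$$x_{l+1}=Mx_l+e+q_l,\qquad |x_0|,|e|\le C\rho,\qquad|q_l|\le C(|x_l|^2+r\rho).$$
Then $|x_j|\le Cr$ and
$$\Big|x_j-M^jx_0-\sum_{l<j}M^le\Big|\le Cr^2.$$

*Proof:* Let $\lambda$ be the spectral radius of $S_0$. Select
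$$1<\lambda_-<\lambda<\lambda_+<\lambda_-^2$$
so that no eigenvalue of $S_0$ has modulus $\lambda_-$. For small $r$, the resolvent of $M$ is bounded by $C$ on both circles $|z|=\lambda_\pm$, and its spectral radius lies between $\lambda_-$ and $\lambda_+$. Hence
$$\lambda_-^i\le|M^i|\le C\lambda_+^i.$$

Let $\Pi$ be the spectral projection for the annulus between the circles. Cauchy's formula for $z^i$ on the inner circle gives $|M^i(I-\Pi)|\le C\lambda_-^i$. The same formula for $z^{i-j}$ on the boundary of the annulus gives $|M^i\Pi|\le C\lambda_-^{i-j}|M^j|$ for $i\le j$. Since $|M^j|\ge\lambda_-^j$, we obtain $|M^i|\le C\lambda_-^{i-j}|M^j|$. Therefore

$$\rho\sum_{l\le i}|M^l|\le Cr\lambda_-^{i-j},\qquad i\le j.\tag{17}$$

Now

$$x_i=M^ix_0+\sum_{l<i}M^le+\sum_{l<i}M^{i-1-l}q_l,\tag{18}$$

and so
$$|x_i|\le C_1r\lambda_-^{i-j}+C\sum_{l<i}\lambda_+^{i-l}|x_l|^2.$$
Suppose that $|x_l|\le2C_1r\lambda_-^{l-j}$ for all $l<i$. Since $\lambda_+<\lambda_-^2$, the last term is at most $C_2r^2\lambda_-^{2(i-j)}$. For $r\le C_1/C_2$, the supposed bound thus holds for $l=i$ as well, and hence for all $l\le j$.

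For $i=j$, the quadratic terms contribute at most $C_2r^2$ to the last sum in (18). By (17), the terms $r\rho$ contribute at most $Cr^2$. ■

In Lemmas 5–7, the system lies in $\mathcal B(\Sigma^\circ,\eta)$, $|\Delta_n|\le r\zeta$, and $\mathcal E$ holds. A word is called *short* if its length is bounded by a constant $C$.

For short words, the map $(x,\mathbf u)\mapsto\phi_{\mathbf u}(x)$ has first derivatives that are bounded and Lipschitz with constant $C$. It differs from the corresponding map of the model by at most $C\eta$ in $C^1$. The disturbances change its value by at most $Cr\zeta$.

*Lemma 5:* Stage 2 uses $O(L^2)$ readings. Afterwards, given $\rho\in[\zeta,r^2]$ and a short word $\mathbf p$ with $|\phi_{\mathbf p}(0)|\le\rho$, a bounded number of readings gives $\hat x$ such that

$$|\hat x-\phi_{\mathbf p}(0)|\le Cr\rho.\tag{19}$$

All words read have length $O(L)$.

*Proof:* It suffices to consider the scales of Stage 2, since any other $\rho$ can be rounded up by a factor less than two. We show by induction that, at every scale,

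$$|\mathbf z_i|\le r,\qquad|\phi_{\mathbf a_i}(0)|\le\rho,\qquad i=0,\dots,N.\tag{20}$$

At the first scale, this follows from $C\eta\le r^2$.

Assume (20). Then $|D\phi_{\mathbf a_i}(0)-S_i|\le Cr$. Put $M=D\phi_{\mathbf a_0}(0)$ and $e=\phi_{\mathbf a_0}(0)$. Suppose that

$$\rho|M^j|\le2|M|r.\tag{21}$$

Let $\mathbf q$ be a short word with $|\phi_{\mathbf q}(0)|\le C\rho$. In any run of $\mathbf q\mathbf a_0^j$, let $x_l$ be the actual state after $\mathbf q\mathbf a_0^l$. Then $|x_0-\phi_{\mathbf q}(0)|\le Cr\zeta$. By Taylor's formula and $\zeta\le\rho$, Lemma 4 applies. Thus $|x_j|\le Cr$, and $x_j$ is within $Cr^2$ of
$$\bar x=M^j\phi_{\mathbf q}(0)+\sum_{l<j}M^le,$$
which is the same in all runs.

Since $|H(x)-Px|\le C(\eta|x|+|x|^2)$, the noise-free record of every run is within $Cr^2$ of $P\bar x$. On $\mathcal E$, so is the median of the block means. Subtracting the readings for two such words, we find

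$$\big|[\mathbf q\mathbf a_0^j]-[\mathbf q'\mathbf a_0^j]-M^j(\phi_{\mathbf q}(0)-\phi_{\mathbf q'}(0))\big|\le Cr^2.\tag{22}$$

The state $\phi_{\mathbf e_l}(0)$ is within $Cr\rho$ of $\rho$ times the $l$th unit vector. Therefore, as long as (21) holds,

$$|G_j-\rho M^j|\le Cr^2.\tag{23}$$

Inequality (21) holds for $j=0$. If it holds for $j$ and the search does not stop there, (23) gives $\rho|M^j|\le2r$, and (21) holds for $j+1$. As $|M^j|\ge\lambda_-^j$, the search stops at some $j=O(L)$, with (21)–(23) in force.

Let $x=\phi_{\mathbf p}(0)$ and $|x|\le\rho$. Then
$$|\phi_{\mathbf a_i}(x)-\phi_{\mathbf a_i}(0)-S_ix|\le Cr\rho.$$
By (21)–(23), the right side of (8) differs from $G_jS_ix$ by at most $Cr^2\rho$. By (7), the least singular value of system (8) is at least $\kappa r$. This proves (19) at the current scale.

In particular, (19) applies to $\mathbf p=\mathbf a_i$. Each correction of $\mathbf z_i$ is thus at most $C\rho$, and all corrections together are at most $Cr^2\le r$. For $|\mathbf z|\le r$, the derivative of $\phi_{\mathbf s_i\mathbf z}(0)$ in $\mathbf z$ is within $Cr$ of $R$. The corrected word therefore ends at a state of norm at most $Cr\rho\le\rho/2$. This is (20) at the next scale.

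There are $O(L)$ scales, each requiring $O(L)$ readings. ■

### C. Subtraction

*Lemma 6:* Consider at most four short words, some of whose entries form a variable vector $\xi$. Let $\Phi(\xi)$ stack the states to which these words take zero. Suppose we know a point $\xi_0$ with entries in $[-1/2,1/2]$, and a matrix $J$ with a left inverse $J^+$, such that
$$|J^+|\le C,\qquad|D\Phi(\xi_0)-J|\le C\eta.$$
If $\Phi(\xi^*)=0$ for some $\xi^*$ with $|\xi^*-\xi_0|\le C\eta$, then $O(L)$ readings determine $\xi^*$ to within $\zeta$.

*Proof:* Suppose that $|\xi-\xi^*|\le\theta$ with a known $\theta\in[\zeta,C\eta]$. Then $|\Phi(\xi)|\le C\theta\le r^2$. Lemma 5 gives an estimate $\hat\Phi$ with error at most $Cr\theta$. Moreover,
$$|\Phi(\xi)-J(\xi-\xi^*)|\le C\eta\theta.$$
Hence $\xi-J^+\hat\Phi$ is within $Cr\theta\le\theta/2$ of $\xi^*$. Start from $\xi_0$ and repeat this step until $\theta<\zeta$. ■

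*Lemma 7:* If $|m(u')-m(u)|\le\eta$, then $O(L)$ readings give an input $u'\ominus u$ satisfying (12).

*Proof:* We begin with the model. By Lemma 2(c) and (d), for every $u$ there is $\mathbf v\in\mathcal V$ with
$$\det Df^\nu(\psi(\mathbf v)+b\,m(u))\ne0.$$
By compactness of $[-1,1]$, we can select $\mathbf v$ from a finite set so that this determinant is at least $1/C$ in modulus.

For the words (9), put $\xi=(\mathbf z,\mathbf v',\mathbf z',t)$. At the starting point $\xi_0$, let $\mathbf v'=\mathbf v$ and $t=0$. Let $\mathbf z$ and $\mathbf z'$ be given by Lemma 2(b), so that the first and third words are loops of the model. Let $J$ be the Jacobian of $\Phi$ at $\xi_0$, computed for the model with $u'=u$.

The matrix $J$ is block lower triangular. Its first and third diagonal blocks are nonsingular by Lemma 2(b). The second is a product of a derivative from Lemma 2(b), the matrix $Df^\nu$ selected above, and $D\psi(\mathbf v)$, all of which are nonsingular. The fourth is the column $b\,m'(0)$ multiplied by a nonsingular matrix, since $\psi(\mathbf v)\in\mathcal N$. All bounds are uniform in $u$, so $J$ has a left inverse of norm at most $C$.

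We turn to the true system. The input $u'$ enters only through $m(u')$, which is within $2\eta$ of $m^\circ(u)$. Hence $|D\Phi(\xi_0)-J|\le C\eta$.

By the inverse function theorem, within $C\eta$ of their starting values there are $\mathbf z,\mathbf z'$ making the first and third words loops. For the same reason, within $C\eta$ of their starting values there are $t,\mathbf v'$ such that
$$m(t)=m(u')-m(u),\qquad \psi(\mathbf v')=\psi(\mathbf v)-b\,m(t).$$
For these values,
$$\psi(\mathbf v')+b\,m(u')=\psi(\mathbf v)+b\,m(u),\qquad\psi(\mathbf v')+b\,m(t)=\psi(\mathbf v).$$
Thus, after $k+1$ steps, the second trajectory in (9) merges with the first, and the fourth merges with the third. All four words are loops.

We have found an exact zero $\xi^*$ of $\Phi$ within $C\eta$ of $\xi_0$. Lemma 6 determines its last coordinate to within $\zeta$, and (12) follows. ■

### D. Uniqueness

*Lemma 8:* Let $\Sigma$ satisfy (2)–(4). Let $\Sigma^*$ belong to some class $\mathcal K$ and satisfy (2) and the first line of (4). If the two systems have the same response to every word, then $\mu^*=\mu$.

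*Proof:* Differentiating the responses at zero input, we find that the two linearizations have the same impulse response. Both are minimal, so the orders are equal.

Take $\nu$ from Lemma 2 for $\Sigma$. For small $\mathbf v\in R^k$, the vector
$$\Psi(\mathbf v,u)=H\big(f^\nu(\psi(\mathbf v)+b\,m(u))\big)$$
consists of $k$ responses. It is therefore the same for both systems. The chain rule gives
$$\partial_u\Psi=m'(u)\,(\partial_{\mathbf v}\Psi)\,D\psi(\mathbf v)^{-1}b,$$
and the analogous identity holds for $\Sigma^*$.

For fixed $u$, Lemma 2 shows that $\partial_{\mathbf v}\Psi$ is nonsingular for a dense set of small $\mathbf v$. Canceling it and letting $\mathbf v\to0$, we obtain
$$m'(u)\,D\psi(0)^{-1}b=(m^*)'(u)\,D\psi^*(0)^{-1}b^*\quad\text{for all }u.$$
Both constant vectors are nonzero. Hence $m'$ and $(m^*)'$ are proportional. Since both characteristics vanish at zero, $\mu=\mu^*$. ■
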